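# A Short Proof and a Matching Converse for the Communication Exponent of Gaussian Correlation Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals observe unlimited samples of a pair of jointly Gaussian standard variables. One sends a single message to the other, which must decide between two distinct correlation coefficients. Kochman and Wang bounded the Stein exponent per transmitted nat from below, using either quantization or the index of the maximum, combined with binning. We prove their lower bounds with one threshold test, whose analysis needs only the union bound and elementary Gaussian estimates. We also replace their two upper bounds by one interpolation argument, which shows that their best lower bound is always tight. The exponent equals the slope of the fixed-rate exponent at rate zero.

## I. INTRODUCTION

Let $(X_j,Y_j)$, $j=1,\dots,k$, be independent and identically distributed (i.i.d.) pairs of jointly Gaussian standard variables, with correlation $\rho_i$ under hypothesis $H_i$. Throughout,

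$$\rho_0\in[-1,1],\qquad \rho_1\in[0,1],\qquad \Delta\triangleq\rho_0-\rho_1\ne0 .$$

The sign of $\rho_1$ is no restriction, since $Y$ may be replaced by $-Y$. An encoder sends a message $W=f(X^k)$ taking at most $e^n$ values, and a decoder chooses a hypothesis from $(W,Y^k)$.

Among all codes whose error probability under $H_0$ is at most $\epsilon$, let $p(\epsilon,n,k)$ be the infimum of the error probability under $H_1$. It is nonincreasing in $k$. The communication exponent and the fixed-rate exponent are

$$E_c\triangleq\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}-\frac1n\lim_{k\to\infty}\log p(\epsilon,n,k),\qquad 
E(R)\triangleq\lim_{\epsilon\downarrow0}\liminf_{k\to\infty}-\frac1k\log p(\epsilon,kR,k).$$

Kochman and Wang [1] introduced $E_c$. Their main result is that it is at least

$$E_{\rm Han}\triangleq\frac{\Delta^2}{1-\rho_1^2}\tag{1}$$

and, when $\rho_0\ge0$, at least

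$$E_{\rm SHA}\triangleq\frac{\Delta^2}{\bigl(1-\rho_1\max(\rho_0,\rho_1)\bigr)\bigl(1-\rho_0\min(\rho_0,\rho_1)\bigr)}.\tag{2}$$

Both are read as $+\infty$ if $\rho_1=1$. They outline two derivations. The first adapts the schemes of Ahlswede and Csiszár [2], Han [3], and Shimokawa, Han, and Amari [4]. It uses spherical types, a large-deviation lemma, and a low-rate limit. The second bins the index of the largest sample, following [5], [6], and uses the concentration of the Gaussian maximum.

They also state two upper bounds, based on [7] and [8], which determine $E_c$ when $\rho_1=0$ or $\rho_0\in\{0,1\}$. They leave open whether $E_c=\lim_{R\downarrow0}E(R)/R$. The following theorem implies all these bounds and answers that question.

**Theorem 1:** For distinct $\rho_0\in[-1,1]$ and $\rho_1\in[0,1]$,

$$E_c=\lim_{R\downarrow0}\frac{E(R)}R=E_*\triangleq\begin{cases}E_{\rm Han},&\rho_0\le0,\\ E_{\rm SHA},&\rho_0\ge0.\end{cases}$$

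Section II collects the elementary facts we need. In Section III we prove achievability, which is the main result of [1]. We keep from [1, Sec. IV-B] the idea of announcing a bin that holds an unusually large sample. We select that sample by a fixed level, as was done without binning in [5, Sec. 2.2] and [9]. The decoder then makes a single comparison, and a union bound over all sample indices controls its errors. No typicality, order statistics, or optimization is needed.

In Section IV we prove the converse, on which Section III does not depend. As in [8], we view the two conditional laws of $Y^k$ as points on one Ornstein–Uhlenbeck trajectory. Differentiating an entropy along such a flow and completing a square is a standard technique [10]. Our contribution is the choice of path and the sharp constant it gives, which to our knowledge are new. Other upper bounds on $E(R)$ appear in [11], [12].

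Section V recovers the upper bounds and special cases of [1]. We do not rederive the formulas at positive rates that [1] obtains on the way to (1) and (2).

## II. PRELIMINARIES: GAUSSIAN TAILS AND DIVERGENCE

*Gaussian tails.* Under $H_i$ we may write

$$Y_j=\rho_iX_j+\sqrt{1-\rho_i^2}\,Z_j,\tag{3}$$

where $Z^k$ is i.i.d. standard Gaussian and independent of $X^k$. For $z\ge0$,

$$\Pr\{Z_j\ge z\}\le e^{-z^2/2}.\tag{4}$$

*A common form for the exponents.* Define

$$\alpha\triangleq\begin{cases}0,&\rho_0\le0,\\ \rho_0^2,&0<\rho_0<\rho_1,\\ \rho_0^2-E_{\rm Han},&\rho_0>\rho_1.\end{cases}$$

Then $0\le\alpha<1$. In the last case this holds because $0<\Delta\le\rho_0(1-\rho_1)\le\rho_0\sqrt{1-\rho_1^2}$. The identity

$$(1-\rho_0^2)(1-\rho_1^2)+\Delta^2=(1-\rho_0\rho_1)^2\tag{5}$$

shows that, in all three cases,

$$E_*=\frac{E_{\rm Han}}{1-\alpha}.\tag{6}$$

*Divergence.* For a given encoder, let $P_i$ be the law of $(W,Y^k)$ under $H_i$. If a decoder has error probabilities at most $\epsilon$ under $H_0$ and at most $p$ under $H_1$, then data processing for the Kullback–Leibler divergence gives

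$$D(P_0\|P_1)\ge(1-\epsilon)\log\frac1p-\log2.\tag{7}$$

## III. ACHIEVABILITY BY A SINGLE THRESHOLD

### A. The Scheme

Throughout this section $n$ is large. Set

$$t=\sqrt{\frac{2n}{1-\alpha}},\qquad \tau=\rho_0t+t^{2/3}\operatorname{sgn}(\rho_1-\rho_0).$$

Thus $\tau$ lies strictly between $\rho_0t$ and $\rho_1t$, close to the former. Divide $k=ML$ samples into $M=\lfloor e^n\rfloor-1$ bins of $L=\lceil e^{\alpha t^2/2}\rceil$ samples each. Call an index $j$ *marked* if $t-2\le X_j\le t-1$.

- **Encoder:** Send the number $W$ of the first bin that contains a marked index. If there is none, send $W=0$.
- **Decoder:** If $W=0$, declare $H_1$. Otherwise choose the larger correlation if some $Y_j$ in bin $W$ exceeds $\tau$, and the smaller correlation if none does.

### B. Error Analysis

Let $\lambda$ be the expected number of marked indices. It lies between $k\varphi(t-1)$ and $k\varphi(t-2)$, where $\varphi$ is the standard Gaussian density. Since $k$ is within a factor of two of $e^{t^2/2}$,

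$$\lambda\to\infty\qquad\text{and}\qquad\lambda\le e^{2t}.$$

The event $W=0$ is an error only under $H_0$, and its probability is $(1-\lambda/k)^k\le e^{-\lambda}\to0$.

Now suppose that $H_i$ holds and $W\neq0$. An error requires one of two events:

- $\mathcal E_1$: some marked index $j$ has $|Y_j-\rho_it|\ge|\tau-\rho_it|$.
- $\mathcal E_2$: $\rho_i$ is the smaller correlation, and some marked index shares its bin with another index $l$ for which $Y_l>\tau$.

Indeed, outside $\mathcal E_1$ every marked $Y_j$ lies on the same side of $\tau$ as $\rho_it$. If $\rho_i$ is the larger correlation, this already forces the correct decision. If it is the smaller, only another sample in the bin can cause an error.

*The first event.* A marked index has $|\rho_iX_j-\rho_it|\le2$. Summing over all $j$ and using (3) and (4), we get

$$\Pr(\mathcal E_1)\le2\lambda\exp\left\{-\frac{(|\tau-\rho_it|-2)^2}{2(1-\rho_i^2)}\right\},\tag{8}$$

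where the right side is zero if $|\rho_i|=1$. Under $H_0$ we have $|\tau-\rho_0t|=t^{2/3}$, so (8) tends to zero. Under $H_1$ we have $|\tau-\rho_1t|=|\Delta|t-t^{2/3}$, so (8) is at most $\exp\{-E_{\rm Han}t^2/2+o(t^2)\}$.

*The second event.* If $\rho_0\le0$, then $L=1$ and $\mathcal E_2$ is impossible. Otherwise $\tau>0$. For $l\ne j$, the variable $Y_l$ is standard Gaussian and independent of $X_j$. Summing over ordered pairs in a common bin gives

$$\Pr(\mathcal E_2)\le\lambda(L-1)e^{-\tau^2/2}\le\exp\left\{2t-\frac{\tau^2-\alpha t^2}{2}\right\}.\tag{9}$$

If $0<\rho_0<\rho_1$, this event concerns only $H_0$, and (9) tends to zero because $\tau^2-\alpha t^2\ge t^{4/3}$. If $\rho_0>\rho_1$, it concerns only $H_1$, and $\tau^2-\alpha t^2=E_{\rm Han}t^2+o(t^2)$.

Hence the error probability under $H_0$ vanishes. By (6), the error probability under $H_1$ is at most

$$\exp\{-E_{\rm Han}t^2/2+o(t^2)\}=\exp\{-nE_*+o(n)\},$$

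and it is zero if $\rho_1=1$. This proves $E_c\ge E_*$, and with it the achievability of both (1) and (2). ∎

*Remark 1:* We never condition on the encoder's choice, which would alter the law of the samples in the announced bin. Summing over all indices avoids this at the price of the factor $\lambda=e^{o(n)}$.

### C. The Low-Rate Limit

The quantization approach of [1] also bounds $E(R)/R$ from below as $R\downarrow0$. We obtain this by repeating the code, as in [2].

Fix the encoder above, with parameters $n$ and $k$, and let $R\le n/k$. Given $K$ samples, apply it to $\lfloor KR/n\rfloor$ disjoint blocks of length $k$. This uses at most $KR$ nats and gives the decoder i.i.d. copies of $(W,Y^k)$. By Stein's lemma, the best exponent per copy is $D(P_0\|P_1)$, whether finite or infinite. Therefore

$$\liminf_{R\downarrow0}\frac{E(R)}R\ge\frac{D(P_0\|P_1)}n.$$

By (7) and Section III-B, the lower limit of the right side as $n\to\infty$ is at least $E_*$.

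## IV. A MATCHING UPPER BOUND

We may assume $\rho_1<1$, since otherwise $E_*=\infty$.

### A. The Gaussian Noise Operator

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$. Write $\langle\cdot,\cdot\rangle$ for the $L^2(\gamma)$ inner product of functions or vector fields. For $|a|\le1$ define

$$T_a\phi(x)=\mathsf E\,\phi\bigl(ax+\sqrt{1-a^2}\,Z^k\bigr).$$

These operators are self-adjoint, preserve $\gamma$-integrals, and satisfy $T_aT_b=T_{ab}$. If $\phi$ and $\psi$ are smooth and bounded together with all their derivatives, then

$$\nabla T_a\phi=aT_a\nabla\phi,\qquad\langle\partial_aT_a\phi,\psi\rangle=\langle T_a\nabla\phi,\nabla\psi\rangle.\tag{10}$$

For the second identity, put $V=T_a\nabla\phi$. Differentiating and integrating by parts in $Z^k$ gives $\partial_aT_a\phi=x\cdot V-\operatorname{div}V$, and an integration by parts in $x$ gives (10). This derivative is continuous up to $a=\pm1$ and is uniformly $O(1+\|x\|)$, which justifies the differentiations under the integral below.

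All densities in this section are with respect to $\gamma$. For a probability density $q$, write $q_a=T_aq$. Call $q$ *regular* if it is smooth, bounded away from zero, and bounded together with all its derivatives. For regular $q$ define

$$G(a^2)=D(q_a\|1)=\langle q_a,\log q_a\rangle,\qquad J(a^2)=\frac12\int\frac{\|T_a\nabla q\|^2}{q_a}\,d\gamma.$$

Neither depends on the sign of $a$, because $T_{-a}\phi(x)=T_a\phi(-x)$. We use two classical facts:

$$G'=J,\qquad J\text{ is nondecreasing on }[0,1].\tag{11}$$

The first holds because (10) gives $\frac{d}{da}G(a^2)=\langle T_a\nabla q,\nabla\log q_a\rangle=2aJ(a^2)$. For the second, let $0\le r\le1$ and integrate the Cauchy–Schwarz inequality

$$\frac{\|T_rT_a\nabla q\|^2}{T_rq_a}\le T_r\!\left(\frac{\|T_a\nabla q\|^2}{q_a}\right)$$

to get $J(r^2a^2)\le J(a^2)$.

### B. A Divergence Inequality

**Lemma 1:** Let $\rho_0\in[-1,1]$ and $\rho_1\in[0,1)$ be distinct. Every bounded probability density $q$ with respect to $\gamma$ satisfies

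$$D(q_{\rho_0}\|q_{\rho_1})\le E_*\,D(q\|1).\tag{12}$$

*Proof:* Assume first that $q$ is regular and $\rho_1>0$. For $s\in[0,1]$ put

$$v=\rho_1^2+s(1-\rho_1^2),\qquad a=\frac{\rho_1+s\Delta}{\sqrt v},\qquad b=\frac{\rho_1}{\sqrt v}.$$

The pair $(a,b)$ moves from $(1,1)$ to $(\rho_0,\rho_1)$. The function $a^2$ is convex in $s$, being the square of an affine function divided by a positive affine function. In particular $|a|\le1$. Let $\Psi(s)=D(q_a\|q_b)$, so that $\Psi(0)=0$ and $\Psi(1)$ is the left side of (12).

*1) Differentiation.* Put

$$\ell=\log\frac{q_a}{q_b},\qquad A=\langle T_a\nabla q,\nabla\ell\rangle,\qquad B=\langle q_a,\|\nabla\ell\|^2\rangle.$$

Cauchy–Schwarz gives $A^2\le2J(a^2)B$. From (10) and the relation $q_a\nabla\log q_b=aT_a\nabla q-q_a\nabla\ell$, we get

$$\partial_aD(q_a\|q_b)=A,\qquad\partial_bD(q_a\|q_b)=-\Bigl\langle T_b\nabla q,\frac{q_a}{q_b}\nabla\ell\Bigr\rangle=\frac{B-aA}b.$$

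Along the path, $b'/b=-(1-\rho_1^2)/(2v)$ and $a'-ab'/b=\Delta/\sqrt v$. Hence, with $y=\sqrt{B/v}$,

$$\Psi'(s)=\frac{\Delta A}{\sqrt v}-\frac{(1-\rho_1^2)B}{2v}\le|\Delta|\sqrt{2J(a^2)}\;y-\frac{1-\rho_1^2}2\,y^2\le E_{\rm Han}\,J(a^2).\tag{13}$$

*2) Integration.* Let $c=\max(\rho_0,0)$, and choose $s_*$ with $a(s_*)=c$. Consider the intervals $[0,s_*]$ and $[s_*,1]$, ignoring one of length zero. On each, convexity places $a^2$ below the affine function that equals $c^2$ at $s_*$ and $1$ at the other endpoint. By (11), the average of $J(a^2)$ over each interval is thus at most the average of $G'$ over $[c^2,1]$. Integrating (13) yields

$$(1-c^2)\,\Psi(1)\le E_{\rm Han}\bigl(G(1)-G(c^2)\bigr).\tag{14}$$

(If $c=1$, both sides are zero.) When $\rho_0<\rho_1$ we have $\alpha=c^2$, so (12) follows from (6) and $G(c^2)\ge0$.

*3) The case $\rho_0>\rho_1$.* Let $r=\sqrt{\rho_1/\rho_0}$ and $h=T_rq_{\rho_0}$, so that $q_{\rho_1}=T_rh$. Jensen's inequality and self-adjointness give

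$$G(\rho_0^2)-\Psi(1)=\langle q_{\rho_0},\log T_rh\rangle\ge\langle q_{\rho_0},T_r\log h\rangle=\langle h,\log h\rangle\ge0.$$

Substituting in (14), we obtain $(1-\rho_0^2+E_{\rm Han})\Psi(1)\le E_{\rm Han}G(1)$. By (6), this is (12).

*4) Approximation.* For regular $q$, both sides of (12) are continuous as $\rho_1\downarrow0$, which covers $\rho_1=0$. For bounded $q$, apply (12) to the regular density $\theta T_\theta q+1-\theta$, where $0<\theta<1$. By Jensen's inequality its divergence from $1$ is at most $D(q\|1)$. As $\theta\uparrow1$ it tends to $q$ in $L^1(\gamma)$, and its image under $T_{\rho_i}$ tends to $q_{\rho_i}$. Lower semicontinuity of divergence completes the proof. ∎

### C. The Converse

Take any encoder. The probabilities $\pi_w=\Pr\{W=w\}$ are the same under both hypotheses. Given $W=w$ with $\pi_w>0$, the vector $X^k$ has the bounded density $q=\mathbf 1\{f(x)=w\}/\pi_w$, for which $D(q\|1)=\log(1/\pi_w)$. Under $H_i$, the conditional density of $Y^k$ is $q_{\rho_i}$. Averaging (12) over $w$ gives

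$$D(P_0\|P_1)\le E_*H(W)\le nE_*.$$

By (7), for all $n$, $k$, and $\epsilon\in(0,1)$,

$$-\log p(\epsilon,n,k)\le\frac{nE_*+\log2}{1-\epsilon}.$$

Thus $E_c\le E_*$, and $E(R)\le RE_*$ for every $R>0$. Together with Section III, this proves Theorem 1. ∎

*Remark 2:* For $\rho_0\ge0$, the difference $G(1)-G(c^2)$ in (14) averages over $w$ to $I(W;X^k|Y^k)$ under $H_0$. For finite alphabets, Wu and Watanabe [12, Theorem 5] prove a related converse, which they credit to independent work: $E(R)$ is at most Han's expression with the rate constraint $I(U;X|Y)\le R$. Our argument does not use that result.

## V. COMPARISON WITH THE EARLIER UPPER BOUNDS

The two upper bounds stated in [1] are

$$\hat E_{\rm RW}=\frac{\Delta^2}{(1-\rho_1)^2}\quad\text{for }\rho_1\le\frac{1+\rho_0}2,\qquad\hat E_{\rm HLPS}=\frac{\Delta^2}{(1-\min(\rho_0,\rho_1))^2-\Delta^2}\quad\text{for }\rho_0\ge0.$$

Both follow from Theorem 1. The denominators of (1) and (2) are at least $(1-\rho_1)^2$, so $E_*\le\hat E_{\rm RW}$. For $\rho_0\ge0$, identity (5) shows that the denominator of (2) is at least $(1-\rho_0\rho_1)^2-\Delta^2$. Since $\rho_0\rho_1\le\min(\rho_0,\rho_1)$, this gives $E_*\le\hat E_{\rm HLPS}$.

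In the three cases settled in [1], Theorem 1 reads:

1. If $\rho_1=0$, then $E_c=\rho_0^2$.
2. If $\rho_0=0$, then $E_c=\rho_1^2/(1-\rho_1^2)$.
3. If $\rho_0=1$, then $E_c=1$.

For the third case, the list in [1, Sec. V] gives $\rho_1^2/(1-\rho_1)^2$. This appears to be a misprint, since $E_{\rm SHA}$ and $\hat E_{\rm RW}$ both equal $1$ there.
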